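# Strongly Convex Losses Give Online Gradient Descent the Accelerated Rate Without Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—On general smooth convex problems, gradient descent with step sizes fixed in advance cannot beat the rate $T^{-1.2716}$, whereas momentum gives $T^{-2}$. We show that strong convexity of the loss removes this barrier, although it does not make the risk strongly convex in the kernel norm. If the loss is locally strongly convex with a Lipschitz second derivative, as the logistic loss is, explicit positive step sizes give the rate $T^{-2}$ up to logarithms, uniformly over bounded kernels and over distributions with a bounded minimizer. No separability is assumed. The same steps work online, with a nearly optimal number of examples. If the second derivative is merely bounded, every positive modulus of strong convexity still increases the exponent.**

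***Index Terms*—Online learning, Strongly convex loss, Learning rates, Step sizes, Acceleration**

## I. INTRODUCTION

An online gradient algorithm stores one function and corrects it as fresh examples arrive. We ask how few corrections it needs when the loss is strongly convex.

Let $X\subset\mathbb R^d$ be compact, and let $K$ be a Mercer kernel on $X$ with $K(x,x)\le k^2$. Write $K_x=K(x,\cdot)$, and let $H_K$ be the reproducing kernel Hilbert space. Then $\|f\|_\infty\le k\|f\|_K$.

Examples are drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$. For a differentiable convex loss $V$ and $0\le\lambda\le1$, put

$$\mathcal E_\lambda(f)=\int V(yf(x))\,d\rho+\frac\lambda2\|f\|_K^2 .$$

A minimizer of $\mathcal E_\lambda$ in $H_K$ is denoted by $f_\lambda$.

**Definition 1.** Given step sizes $\eta_t>0$ and batch sizes $n_t$, the online gradient algorithm starts at $f_1=0$ and sets

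$$f_{t+1}=f_t-\eta_t\Big[\frac1{n_t}\sum_{(x,y)\in S_t}V'(yf_t(x))\,yK_x+\lambda f_t\Big],\qquad t=1,\dots,T,\tag{1}$$

where $S_t$ consists of $n_t$ fresh examples. In the *exact form* of (1), the average is replaced by the integral over $\rho$. For an empirical measure $\rho$, the exact form is ordinary gradient descent on the batch objective.

The case $n_t=1$ is studied in [1,2]. Sheng, Duan and Ye [1] asked whether strong convexity of $V$ speeds up (1), and stated a contraction rate that depends on the modulus $c$ in place of $\lambda$. Their argument uses the inequality $\mathcal E_\lambda(f)-\mathcal E_\lambda(f_\lambda)\ge\frac c6\|f-f_\lambda\|_K^2$. This fails for least squares when $\lambda<c/3$ and the integral operator $L_K$ has arbitrarily small eigenvalues. Strong convexity of $V$ gives curvature only in $L^2(\rho_X)$, so their question needs another approach.

Constant steps give the exact form an error $O(1/T)$. For least squares, Chebyshev steps give $O(1/T^2)$ [3]. For general smooth convex objectives, the silver steps of Altschuler and Parrilo [4] give the exponent

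$$p_{\rm sil}=\log_2(1+\sqrt2)\approx1.2716,$$

and no predetermined steps give a larger one [5,6]. Adaptive or random steps reach $51/40$ [7]. Beyond quadratics, full acceleration by step sizes is known for objectives that split into functions of orthogonal coordinates [8], and for logistic regression on linearly separable data [9,10]. For general data, we know of no dimension-free exponent above $p_{\rm sil}$ with predetermined steps, even for the logistic loss.

Fix $R>0$. For the first two theorems we assume that $V\in C^2$ and

$$0<V''(s)\le L,\qquad|\ln V''(s)-\ln V''(t)|\le M|s-t|\qquad(|s|,|t|\le4kR).\tag{2}$$

If $V$ has modulus $c>0$ on this interval and $V''$ has Lipschitz constant $L'$ there, then (2) holds with $M=L'/c$. The least squares, logistic and exponential losses are examples. Below, $C$ denotes absolute constants and $C_*$ denotes constants depending only on $V,k,R$.

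**Theorem 1.** Assume (2), and let $0<\varepsilon,\delta\le1/2$. There are step sizes and batch sizes, depending only on $V,k,R,\varepsilon,\delta$, with

$$T\le C_*\,\varepsilon^{-1/2}\ln^C\frac1\varepsilon,\qquad\sum_{t\le T}n_t\le C_*\,\varepsilon^{-2}\ln^C\frac1\varepsilon\,\ln\frac1\delta,$$

and with the following property. For all $K,\rho$ and $\lambda\in[0,1]$ that admit a minimizer with $\|f_\lambda\|_K\le R$, with probability at least $1-\delta$,

$$\mathcal E_\lambda(f_{T+1})-\mathcal E_\lambda(f_\lambda)\le\varepsilon .$$

**Theorem 2.** In the same setting, let $0<\lambda\le1/2$, and allow the steps and batch sizes to depend on $\lambda$. Then $\|f_{T+1}-f_\lambda\|_K^2\le\varepsilon$ can be achieved with probability at least $1-\delta$, with

$$T\le C_*\,\lambda^{-1/2}\Big(\ln^C\frac1\lambda+\ln\frac1\varepsilon\Big),\qquad\sum_{t\le T}n_t\le\frac{C_*}{\lambda^2\varepsilon}\ln^C\frac1{\lambda\varepsilon}\,\ln\frac1\delta .$$

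Both conclusions hold deterministically for the exact form. The third theorem needs neither continuity of $V''$ nor knowledge of $R$.

**Theorem 3.** Let $V$ be strongly convex on $\mathbb R$ with modulus $c>0$, and let $V'$ be $L$-Lipschitz. Put

$$p=\log_2\Big(1+\sqrt{2+\tfrac1{250}\sqrt{c/L}}\Big)>p_{\rm sil}.$$

For $T=2^n-1$, $n\ge1$, there are steps depending only on $c,L,k$ for which the exact form satisfies

$$\mathcal E_\lambda(f_{T+1})-\mathcal E_\lambda(f)\le3(Lk^2+1)\|f\|_K^2\,(T+1)^{-p}\qquad\text{for all }f\in H_K .$$

Compared with silver steps, Theorems 1 and 2 reduce the number of updates from $\varepsilon^{-0.7864}$ and $\lambda^{-0.7864}$ to $\varepsilon^{-1/2}$ and $\lambda^{-1/2}$, up to logarithms. The powers of $\varepsilon$ in Theorem 1 are those of accelerated mini-batch methods, which use momentum [11,12].

Neither power can be lowered, even for $V(t)=(1-t)^2$. For the number of examples, see [13]. For the number of updates, take $K\equiv\mu\in(0,1]$, $\lambda=0$ and $E(y|x)=\sqrt\mu$. The exact form has error $\mu P(\mu)^2$, where $P(0)=1$ and $\deg P\le T$. Bernstein's inequality for $sP(s^2)$ shows that this is at least $(2T+1)^{-2}$ for some $\mu$. On the other hand, our logarithmic factors are large (the proof gives the power 53 in the bound on $T$), and we have not optimized them.

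The steps are built from the numbers

$$a_t=\frac1{\sin^2(\varphi_t/2)},\qquad\varphi_1=\pi,\quad\varphi_{2t}=\frac{\varphi_t}2,\quad\varphi_{2t+1}=\pi-\frac{\varphi_t}2 .$$

Given $J\ge2$, a *block of order* $j\le J$ is the list

$$h_t=a_t^{\,1-1/J},\qquad1\le t<2^j.\tag{3}$$

We run blocks of orders $1,\dots,J$, repeating each many times, with $\eta=h/(Lk^2+1)$.

The $a_t$ are Chebyshev-type steps, ordered in the manner of Lebedev and Finogenov [14]. Agarwal, Goel and Zhang [15] bounded partial products of such schedules on quadratics. Condition (2) is Bach's generalized self-concordance [16], and working in balls where the Hessian is almost constant is familiar from [17]. The proof of Theorem 3 perturbs the recursive gluing of [4]. The main new ingredient is Lemma 3: thanks to the exponent $1-1/J$, a block tolerates arbitrary noncommuting relative changes of the Hessian of inverse polylogarithmic size.

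## II. PROOFS

We first normalize. Put $\bar L=Lk^2+1$, $\bar M=\max(Mk,1/R)$, $\bar R=\bar MR\ge1$, and

$$F(f)=\bar M^2\bar L^{-1}\mathcal E_\lambda(f/\bar M),\qquad f^*=\bar Mf_\lambda .$$

We drop the subscript $K$ from norms. By (2), on the ball $\mathcal B=\{\|f-f^*\|\le3\bar R\}$,

$$0\preceq\nabla^2F(f)\preceq I,\qquad\nabla^2F(f)\preceq e^{\|f-f'\|}\nabla^2F(f').\tag{4}$$

After multiplying the iterates by $\bar M$, (1) becomes

$$f_{t+1}=f_t-h_t(\nabla F(f_t)+\xi_t),$$

where $\xi_t$ is the sampling error. Apart from bounds on $\xi_t$, we use only convexity and (4).

Throughout Lemmas 1–5, fix a block of order $j$ with $1\le j\le J$, and put $N=2^j$ and $\beta=1-1/J$. Let $2^{v(t)}$ be the largest power of two dividing $t$. Since $2^{v(t)}\varphi_t\in[\pi/2,\pi]$ and $1\le a_t\le4^J$ for $t<N$, we have

$$\frac4{\pi^2}4^{v(t)}\le a_t\le2\cdot4^{v(t)},\qquad\frac{a_t}4\le h_t\le a_t,\qquad\frac{N^2}{40}\le A:=\sum_{t<N}h_t\le N^2.\tag{5}$$

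The last bound uses $\sum_{t<N}4^{v(t)}=N(N-1)/2$.

For integers $0\le s<t\le N$, define

$$P_{s,t}(\mu)=\prod_{s<u<t}(1-h_u\mu),\qquad G(s,t)=\max_{0\le\mu\le1}\big(\mu+(t-s)^{-2}\big)|P_{s,t}(\mu)|,$$

and let $\omega(\mu)=\big(\mu/(\mu+N^{-2})\big)^{1/2}$. If $t-s\ge2$, let $m(s,t)$ be the unique integer in $(s,t)$ at which $v$ is largest.

**Lemma 1.** There is an absolute constant $C_1\ge2$ such that, for $n=t-s\ge2$ and $m=m(s,t)$,

$$G(s,t)\le C_1J^5\,4^{v(m)}n^{-4}.\tag{6}$$

Moreover, $|P_{0,N}|\le1-\omega^2/40$ on $[0,1]$.

*Proof.* We may assume $\mu>0$. Put

$$\nu=\mu^{1/\beta},\qquad z=n\sqrt\nu,\qquad Q=\prod_{s<u<t}(1-a_u\nu).$$

Define $\nu_0=\nu$ and $\nu_{i+1}=4\nu_i(1-\nu_i)$, so that $0\le\nu_i\le\min(1,4^i\nu)$. The identities $a_{2q}+a_{2q+1}=a_{2q}a_{2q+1}=4a_q$ give, by induction,

$$\prod_{2^iq\le u<2^i(q+1)}(1-a_u\nu)=1-a_q\nu_i\qquad(q\ge1).\tag{7}$$

The interval $[s+1,m)$ splits into intervals $[u,u+2^{v(u)})$. Each has the form in (7) with $q$ odd. Since then $a_q\le2$, each contributes a factor of modulus at most 1.

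For $[m,t)$, write $t-m=2^{j_1}+\dots+2^{j_l}$ with $j_0:=v(m)\ge j_1>\dots>j_l$, and cut it into successive pieces of these lengths. The $i$-th piece starts at an integer with $v=j_{i-1}$. Put $b_i=\max(1,4^{j_i}\nu)$. By (5) and (7), this piece contributes $1-w_i$, where

$$0\le w_i\le2\cdot4^{j_{i-1}}\nu/b_i .$$

If $4^{j_{i-1}}\nu\le1$, then $|1-w_i|\le1=b_{i-1}/b_i$. Otherwise $|1-w_i|\le2b_{i-1}/b_i$. For $i\ge2$, the second case requires $1<2^{j_{i-1}}\sqrt\nu\le z$, so the extra factors 2 multiply to at most $4(1+z)$. Also $n\le2^{v(m)+1}$. Therefore

$$|Q|\le4(1+z)b_0\le4(1+z)(4+z^2)\,4^{v(m)}n^{-2}.$$

For $w\ge0$ we have $|1-w^\beta|\le|1-w|$, and for $w\ge1$ we have $|1-w^\beta|\le\beta|1-w|$. Choose $i$ with $\pi/2\le2^i\sqrt\nu<\pi$. Every multiple $u$ of $2^i$ has $a_u\nu\ge1$, and $(s,t)$ contains at least $z/\pi-1$ such multiples. Since $h_u\mu=(a_u\nu)^\beta$,

$$|P_{s,t}(\mu)|\le2e^{-z/(\pi J)}|Q|.$$

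Considering $\nu\ge4^{-J}$ and $\nu<4^{-J}$ separately gives $\mu\le4(1+z^2)n^{-2}$. Now (6) follows from $(1+z)^5e^{-z/(\pi J)}\le CJ^5$.

For the whole block, (7) gives $Q=\prod_{i<j}(1-\nu_i)=\nu_j/(N^2\nu)$. If $N^2\nu\ge2$, then $|P_{0,N}|\le1/2$. Otherwise every $h_u\mu\le1$, and

$$0\le P_{0,N}\le e^{-A\mu}\le(1+N^2\mu/40)^{-1}\le1-\omega^2/40.\qquad\square$$

Put $\tau=1/(32J^2)$. A *chain* from $s$ to $t$ is a sequence of integers $\chi=(s=s_0<\dots<s_{l+1}=t)$, with $l=l(\chi)\ge0$ inner vertices. Define

$$w(\chi)=\prod_{i=1}^l\tau2^{v(s_i)}\prod_{i=0}^l\frac1{s_{i+1}-s_i},\qquad Y_b(s,t)=\sum_\chi b^{l(\chi)}w(\chi),\qquad Y=Y_1 .$$

The chain without inner vertices shows that $Y_b\ge1/N$. Marking one inner vertex and using $l\le2^l$ gives, for $b\ge1$,

$$\sum_{s<u<t}Y_b(s,u)\,2^{v(u)}\,Y_b(u,t)\le\tau^{-1}Y_{2b}(s,t).\tag{8}$$

**Lemma 2.** We have $Y_8(0,N)\le2/N$. With $q_s=2^{v(s)}Y_4(s,N)$ for $0<s<N$,

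$$\sum_{0<s<N}q_s\le\frac2\tau,\qquad\sum_{0<t<N}h_tY(0,t)^2\le\frac8{\tau^2},\qquad h_s\sum_{s<t<N}h_tY_2(s,t)^2\le\frac{4N^2q_s^2}{\tau^2}.\tag{9}$$

*Proof.* Let $y_i=(1-i/(2J))^{-1}$. We claim the following for $0\le i\le j$. If $2^i$ divides $s$ and $t$, then the chains whose inner vertices all have $v<i$ contribute at most $y_i/(t-s)$ to $Y_8(s,t)$. This is clear for $i=0$.

To pass from $i$ to $i+1$, cut a chain at its $l$ inner vertices with $v=i$. The pieces have lengths $2^in_0,\dots,2^in_l$, where $n_0+\dots+n_l=n:=(t-s)/2^i$. For $n\le2^J$,

$$\sum_{0<u<n}\frac1{u(n-u)}\le\frac{2J}n .$$

Iterating this gives $\sum(n_0\cdots n_l)^{-1}\le(2J)^l/n$. So the total contribution is at most

$$\frac{y_i}{t-s}\sum_{l\ge0}(16\tau Jy_i)^l=\frac{y_{i+1}}{t-s}.$$

This proves the claim, and the case $i=j$ gives $Y_8(0,N)\le2/N$.

For (9), insert the factor $NY_4(0,s)\ge1$ in the first sum and apply (8). For the other two, use

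$$\sum_th_tY_b(s,t)^2\le2N^2\Big(\sum_tY_b(s,t)2^{v(t)}Y_b(t,N)\Big)^2\le\frac{2N^2}{\tau^2}Y_{2b}(s,N)^2.\qquad\square$$

Now set

$$\Lambda=C_1J^5\tau^{-2},\qquad\theta=2^{-14}\tau^2\Lambda^{-2},\qquad\Pi=2^{14}\Lambda^2\tau^{-4}.$$

Fix an operator $0\preceq H\preceq I$, and put $D_n=(H+n^{-2}I)^{1/2}$ and $\Omega=\omega(H)=H^{1/2}D_N^{-1}$. Call an operator *admissible* if it equals $H^{1/2}(I+E)H^{1/2}$ with $\|E\|\le\theta$. The operator $E$ need not be symmetric.

**Lemma 3.** Let $H_1,\dots,H_{N-1}$ be admissible, and put $U_{s,t}=(I-h_{t-1}H_{t-1})\cdots(I-h_{s+1}H_{s+1})$. For every vector $g$,

$$\|D_{t-s}U_{s,t}D_{t-s}\|\le2\Lambda Y(s,t)^2,\tag{10}$$

$$\|U_{0,N}g\|^2\le\|g\|^2-\|\Omega g\|^2/80,\tag{11}$$

$$\|U_{0,t}g-g\|\le4\Lambda N^2Y(0,t)^2\|\Omega g\|.\tag{12}$$

*Proof.* Expand the product in the perturbations $B_u=-h_uH^{1/2}E_uH^{1/2}$:

$$U_{s,t}=\sum_\chi P_{s_l,t}(H)\,B_{s_l}\,P_{s_{l-1},s_l}(H)\cdots B_{s_1}\,P_{s,s_1}(H).$$

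After multiplication by $D_{t-s}$ on both sides, the term of $\chi$ has norm at most

$$\Gamma(\chi)=\prod_{i=1}^l\theta h_{s_i}\prod_{i=0}^lG(s_i,s_{i+1}).$$

Form $\hat\chi$ by inserting $m(s_i,s_{i+1})$ into every gap of length at least two. By (5), (6) and $G(u,u+1)=2$,

$$\Gamma(\chi)\le\Lambda(2\theta\Lambda\tau^{-2})^l\,w(\hat\chi)^2 .$$

The chain $\hat\chi$ has at most $2l+1$ inner vertices, so at most $2^{2l+1}$ chains with $l$ inner vertices share the same $\hat\chi$. Hence

$$\sum_{l(\chi)\ge1}\Gamma(\chi)\le2\Lambda\sum_{l\ge1}(8\theta\Lambda\tau^{-2})^l\,Y(s,t)^2\le2^{-9}Y(s,t)^2 .$$

The remaining term is $G(s,t)\le\Lambda Y(s,t)^2$. This proves (10).

Each term with $l\ge1$ has a factor $H^{1/2}=\Omega D_N$ at both ends, and $\|D_NP_{u,u'}(H)\|\le NG(u,u')$. Therefore

$$U_{0,t}=P_{0,t}(H)+\Omega W_t\Omega,\qquad\|W_t\|\le2^{-9}N^2Y(0,t)^2.\tag{13}$$

By Lemma 2, $\|W_N\|\le1/80$. Put $Z=|P_{0,N}(H)|+\Omega^2/80$. The Cauchy–Schwarz inequality gives

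$$|\langle g',U_{0,N}g\rangle|^2\le\langle g',Zg'\rangle\langle g,Zg\rangle\qquad\text{for all }g'.$$

Lemma 1 gives $Z\preceq I-\Omega^2/80$, and (11) follows.

If $N^2\mu\le1$, then $|P_{0,t}(\mu)-1|\le A\mu\le2\omega(\mu)$. Otherwise $\omega(\mu)^2\ge1/2$, and

$$|P_{0,t}(\mu)-1|\le1+N^2G(0,t)\le3\Lambda N^2Y(0,t)^2\omega(\mu).$$

Together with (13), these bounds prove (12). $\square$

We use (10) together with $\|D_n^{-1}\|\le n$ and $\|H^{1/2}D_n^{-1}\|\le1$.

**Lemma 4.** Let $\Phi:H_K\to H_K$ be such that, for all $f,f'$, we have $\Phi(f)-\Phi(f')=H'(f-f')$ for some admissible $H'$. Let $f_{t+1}=f_t-h_t(\Phi(f_t)+\xi_t)$ for $t<N$, and let $\bar f_t$ be the error-free sequence with $\bar f_1=f_1$. Put

$$g=\Phi(f_1),\qquad\bar g_t=\Phi(\bar f_t),\qquad\Delta=\|\Omega g\|^2,\qquad\Xi=\sum_{s<N}q_s^2\|\xi_s\|.$$

Then

$$\sum_{t<N}\|f_{t+1}-f_t\|\le\Pi N^2(\|g\|+\Xi),\qquad\|f_N-\bar f_N\|\le\Pi N^2\Xi,\tag{14}$$

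$$\|\Phi(f_N)\|\le(\|g\|^2-\Delta/80)^{1/2}+\Pi\Xi,\tag{15}$$

$$\|\bar g_N-g\|\le\Pi\sqrt\Delta,\quad\sum_{t<N}h_t\|\bar g_t-g\|\le\Pi N^2\sqrt\Delta,\quad\sum_{t<N}h_t\|H^{1/2}\bar g_t\|\le\Pi N\|g\|.\tag{16}$$

*Proof.* We have $\bar g_{t+1}=(I-h_tH_t)\bar g_t$ with admissible $H_t$. So (16) follows from (10), (12) and Lemma 2.

For another admissible sequence, $f_N-\bar f_N=-\sum_sU_{s,N}h_s\xi_s$. By (10), $h_s\|U_{s,N}\|\le4\Lambda N^2q_s^2$. This gives the second bound in (14).

To estimate $\Phi(f_t)$, fix $t\le N$. We carry the error made at time $s<t$ as a displacement until a time $m_s\in(s,t]$, and as a change of $\Phi$ afterwards.

Put $n=t-s$. If $n\le2$, take $m_s=t$. If $n\ge3$, there are at least $n/4$ odd integers in $(s,t)$. By (8), we can choose an odd $m_s$ among them with

$$nY(s,m_s)Y(m_s,t)\le4\tau^{-1}Y_2(s,t).\tag{17}$$

Start from $d^s_{s+1}=-h_s\xi_s$, and define recursively in $u$

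$$p_u=f_u-\sum_{s:\,s<u<m_s}d_u^s,\qquad d^s_{u+1}=(I-h_uH'_u)d^s_u\quad(s<u<m_s).$$

Here $H_u'$ is admissible and satisfies $\Phi(f_u)-\Phi(p_u)=H'_u(f_u-p_u)$. Then $p_1=f_1$, $p_t=f_t$, and

$$p_{u+1}=p_u-h_u\Phi(p_u)+\sum_{s:\,m_s=u+1}d^s_{m_s}.$$

Applying the hypothesis on $\Phi$ to each of these two increments gives

$$\Phi(p_{u+1})=(I-h_uH_u)\Phi(p_u)+H''_{u+1}\sum_{s:\,m_s=u+1}d^s_{m_s},$$

with admissible $H_u$ and $H''_{u+1}$. Let $U$ and $U'$ be the products formed from $H_u$ and $H_u'$. Then

$$\Phi(f_t)=U_{0,t}g-\sum_{s<t}U_{m_s-1,t}\,H''_{m_s}\,U'_{s,m_s}\,h_s\xi_s .$$

If $n\le2$, the operator acting on $h_s\xi_s$ has norm at most $16\Lambda Y(s,t)^2$.

If $n\ge3$, then $m=m_s$ is odd and $h_m\le2$. Hence

$$U_{m-1,t}H^{1/2}=U_{m,t}H^{1/2}\big(I-h_m(I+E_m)H\big),$$

and the last factor has norm at most 5. By (10), the operator acting on $h_s\xi_s$ has norm at most $40\Lambda^2n^2Y(s,m)^2Y(m,t)^2$. Using (17), we obtain

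$$\|\Phi(f_t)-U_{0,t}g\|\le640\Lambda^2\tau^{-2}\sum_{s<t}h_sY_2(s,t)^2\|\xi_s\|.\tag{18}$$

Take $t=N$, and use (11) and $h_sY_2(s,N)^2\le2q_s^2$. This gives (15).

Finally, multiply (18) by $h_t$ and sum over $t<N$. Use (9), $\|U_{0,t}\|\le2\Lambda N^2Y(0,t)^2$ and $h_s\le2N^2q_s^2$. This gives the first bound in (14). $\square$

**Lemma 5.** Run one block on $F$, with errors, from a point $f$ with $\|f-f^*\|\le2\bar R$ to a point $f^+$. Put $g=\nabla F(f)$, $g^+=\nabla F(f^+)$ and $H=\nabla^2F(f)$, and define $\Delta,\Xi$ as above. If $\Pi N^2(\|g\|+\Xi)\le\theta/2$, then all the iterates lie in $\mathcal B$, and

$$\|g^+\|\le(\|g\|^2-\Delta/80)^{1/2}+\Pi\Xi,\tag{19}$$

$$F(f)-F(f^+)\ge N^2\big(\|g\|^2/80-81\Pi^2\Delta-\Pi\Xi\|g^+\|\big),\tag{20}$$

$$\|f^+-f^*\|\le\big(\|f-f^*\|^2+2\Pi^2N^4\|g\|^2\big)^{1/2}+\Pi N^2\Xi.\tag{21}$$

*Proof.* Let $\mathcal C\subset\mathcal B$ be the ball of radius $\theta/2$ about $f$. By (4), $(1-\theta)H\preceq\nabla^2F\preceq(1+\theta)H$ on $\mathcal C$. By (A2) of the Appendix, for $f'\in\mathcal C$,

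$$\nabla F(f')=g+H(f'-f)+H^{1/2}\psi(H^{1/2}f'),$$

where $\psi$ is a $\theta$-Lipschitz map from $H^{1/2}\mathcal C$ into the closure of the range of $H$.

Extend $\psi$ to the whole space by (A3), and call the resulting right side $\Phi(f')$. This map satisfies the hypothesis of Lemma 4, with $E$ of rank at most one. By (14), its two trajectories stay in $\mathcal C$, so they are trajectories for $\nabla F$. Thus (15) gives (19).

Convexity, (5) and (16) give

$$F(f)-F(\bar f_N)\ge\Big\langle\bar g_N,\sum_th_t\bar g_t\Big\rangle\ge N^2\Big(\frac{\|g\|^2}{40}-2\Pi\|g\|\sqrt\Delta-\Pi^2\Delta\Big).$$

Also $F(f^+)-F(\bar f_N)\le\|g^+\|\,\|f^+-\bar f_N\|$. Now (14) and $2\Pi\|g\|\sqrt\Delta\le\|g\|^2/80+80\Pi^2\Delta$ give (20).

By convexity, the bound $\nabla^2F\preceq2H$ on $\mathcal C$, and (16),

$$\langle\bar g_t,\bar f_N-f^*\rangle\ge F(\bar f_N)-F(f^*)-\|H^{1/2}(\bar f_N-\bar f_t)\|^2\ge-\Pi^2N^2\|g\|^2 .$$

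Insert this in $\|f-f^*\|^2\ge\|\bar f_N-f^*\|^2+2\sum_th_t\langle\bar g_t,\bar f_N-f^*\rangle$. With (14), this proves (21). $\square$

**Proof of Theorem 1.** Let $J\ge2$ be the least integer with $\bar L\bar M^{-2}\bar R\,4^{-J}\le\varepsilon$. Put

$$\gamma=2^{-19}J^{-1}\Pi^{-2},\qquad B=\lceil2^{14}\bar R/\gamma\rceil,\qquad G_j=\gamma4^{-j}.$$

Stage 0 consists of $B$ unit steps. For $1\le j\le J$, stage $j$ consists of $B$ blocks of order $j$. Hence $T\le2^{J+1}B\le C\bar RJ^{53}2^J$, which is the stated bound on $T$.

Suppose first that the errors obey the tolerances

$$\|\xi\|\le\frac\gamma{8B}\ \text{ in stage }0,\qquad\|\xi_s\|\le\frac{G_j}{8B\Pi^2q_s}\ \text{ at step $s$ of a block in stage }j.\tag{22}$$

By (9), every block in stage $j$ then has $\Pi\Xi\le G_j/(8B)$.

We show by induction that, for $0\le j\le J$, stage $j$ ends with

$$\|\nabla F\|\le G_{j+1},\qquad\|f-f^*\|\le\bar R+\frac\gamma8+\frac j{2J}.\tag{23}$$

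By (A1), stage 0 stays within $\gamma/8$ of its error-free trajectory, which ends with gradient norm at most $\gamma/8$. So (23) holds for $j=0$.

Consider stage $j\ge1$, and write $G=G_j$, so that $N^2G=\gamma$. As long as $\|g\|\le9G/8$ and $\|f-f^*\|\le2\bar R$, Lemma 5 applies, because $2\Pi\gamma\le\theta/2$.

By (19), each block raises $\|g\|$ by at most $G/(8B)$. By (21), each block raises $\max(\bar R,\|f-f^*\|)$ by at most $4\Pi^2\gamma^2/\bar R+\gamma/(8B)$. Over $B\le2^{15}\bar R/\gamma$ blocks, the latter increments total at most $1/(2J)$. Thus both conditions persist, and the distance bound in (23) holds.

Squaring (19) gives $\|g^+\|^2\le\|g\|^2-\Delta/80+3G^2/(8B)$. So the values of $\Delta$ in the stage sum to at most $110G^2$.

Suppose the stage ended with gradient norm above $G/4$. Then every block would have started with $\|g\|>G/8$. At the start of the stage, $F-F(f^*)\le2\bar RG$ by convexity. Summing (20) would give

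$$2\bar RG\ge\gamma G\Big(\frac B{5120}-8910\,\Pi^2-1\Big)>G(3\bar R-1),$$

which contradicts $\bar R\ge1$. This proves (23).

At the end, $F-F(f^*)\le2\bar RG_{J+1}\le\bar R4^{-J}$. In the original units this is at most $\varepsilon$.

It remains to ensure (22). At a point of $\mathcal B$, the gradient error of a single example is centered and has norm at most some $b=b(V,k,R)$. At a step with tolerance $\zeta$, take

$$n_t=\lceil2b^2\zeta^{-2}\ln(2T/\delta)\rceil .$$

If all earlier errors obey (22), the argument above, with the later errors set to zero, shows that the current point lies in $\mathcal B$. By (A5), the first violation occurs at any given step with probability at most $\delta/T$. So (22) holds throughout with probability at least $1-\delta$.

Since $\sum_sq_s^2\le\Pi^2$,

$$\sum_tn_t\le T+Cb^2B^3\Pi^6\gamma^{-2}16^J\ln(2T/\delta).$$

As $4^J\le C_*/\varepsilon$, this is the stated bound. $\square$

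**Proof of Theorem 2.** Let $J\ge2$ be the least integer with $4^J\ge\bar L/\lambda$, and run the same stages. Now $\nabla^2F\succeq4^{-J}I$. Hence $\|f-f^*\|\le4^J\|\nabla F(f)\|$, and $\Delta\ge\|g\|^2/2$ for every block of order $J$.

Suppose that $\|g\|\le G\le G_{J+1}$. Run a further block of order $J$ with tolerances $G/(640\Pi^2q_s)$. Lemma 5 applies, and (19) gives

$$\|g^+\|\le\Big(1-\frac1{320}\Big)G+\frac G{640}=\frac{639}{640}G .$$

Start from $G=G_{J+1}$, replace $G$ by $639G/640$ after each block, and stop once $4^JG\le\bar M\sqrt\varepsilon$. This gives the required accuracy after at most $C_*\ln(1/\varepsilon)$ further blocks.

Choose all batch sizes from the tolerances as before. A further block uses at most $2^J+Cb^2\Pi^6G^{-2}\ln(2T/\delta)$ examples. The numbers $G^{-2}$ grow geometrically and are at most $C_*\lambda^{-2}\varepsilon^{-1}$. Summing them completes the proof. $\square$

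**Proof of Theorem 3.** Here we take $F=\mathcal E_\lambda$, without rescaling. The steps will not depend on $\lambda$, so by continuity we may assume $\lambda>0$. Put

$$\alpha=\sqrt{c/L},\quad H=\sqrt{cL}\,L_K+\lambda I,\quad\kappa=\frac\alpha{100},\quad\sigma=\sqrt{2+\alpha/250}-1,\quad S=2+\sigma .$$

Then $0.41<\sigma<0.42$. In the norm $\|f\|_H=\langle f,Hf\rangle^{1/2}$, the function $F$ is $\alpha$-strongly convex and $\alpha^{-1}$-smooth. Let $D$ be the Bregman divergence of its conjugate $F^*$, as in (A4).

For a list of steps with sum $A$ leading from $f$ to $f'$, put $\bar g=(f-f')/A$, $g'=\nabla F(f')$ and

$$\Sigma=\tfrac12A^2(\|\bar g\|^2-\|g'\|^2)-A\,D(\bar g,g').$$

Call the list *good* if $\Sigma\ge\kappa\langle f-f',\min(I,AH)(f-f')\rangle$ for every starting point $f$.

The single step $A=1/(2\bar L)$ is good, because (A4) gives

$$\Sigma=A\,D(g',\bar g)-\tfrac12A^2\|g'-\bar g\|^2\ge\tfrac A2D(g',\bar g)\ge\tfrac{\alpha A}4\|f-f'\|_H^2 .$$

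We claim that two copies of a good list, with the step $\sigma A$ between them, form a good list. Multiplying $F$ and $H$ by $A$, we may assume $A=1$. Let $a,b$ be the values of $\bar g$ for the two copies, let $g,e$ be their final gradients, and let $\Sigma_1,\Sigma_2$ be their values of $\Sigma$. Put

$$d=g-b,\qquad w=\sigma g+b=(1+\sigma)b+\sigma d,$$

$$\mathcal J=F^*(a)+\sigma F^*(g)+F^*(b)-SF^*\big((a+w)/S\big).$$

The total displacement is $a+w$, and $\nabla F^*(g)-\nabla F^*(e)=w$. Direct expansion gives

$$S\,D\big((a+w)/S,e\big)=D(a,e)+\sigma D(g,e)+D(b,e)-\mathcal J,$$

$$D(u,e)=D(u,g)+D(g,e)+\langle u-g,w\rangle\qquad(u=a,b),$$

$$\tfrac12\|g+w\|^2-\tfrac12S^2\|b\|^2=S\langle d,w\rangle-\tfrac\kappa5\|d\|^2 .$$

Combining these identities, we find for the joined list

$$\Sigma=\Sigma_1+S^2\Sigma_2+\mathcal J+S\,D(b,g)+D(g,e)+(S^2-S-1)D(b,e)-\tfrac\kappa5\|d\|^2 .$$

By (A4),

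$$\mathcal J\ge\tfrac\alpha{2S}\|a-b\|_{H^{-1}}^2,\qquad D(b,g)\ge\tfrac\alpha2\|d\|^2_{H^{-1}},\qquad D(g,e)\ge\tfrac\alpha2\|w\|_H^2 .$$

Expand in an eigenbasis of $H$. It suffices to prove, for each eigenvalue $\mu>0$ and the corresponding real coordinates, that

$$\min(1,S\mu)(a+w)^2+\frac{d^2}5\le\min(1,\mu)(a^2+S^2b^2)+20Q,\tag{24}$$

where $Q=\mu w^2+(d^2+(a-b)^2)/\mu$.

If $\mu\le1$, then $|a+w|\le|a-b|+2|w|+|d|$. So $S\mu(a+w)^2\le15Q$ and $d^2\le Q$, which gives (24).

If $\mu\ge1$, then $(a+w)^2\le a^2+b^2+3Q$ and $d^2\le18(w^2+b^2)\le18(Q+b^2)$. Since $S^2>5$, (24) holds again. This proves the claim.

Iterating the claim gives a good list of $T=2^n-1$ steps with sum $A=S^{n-1}/(2\bar L)$. For every $f\in H_K$, the definition of $F^*$ gives

$$D(\bar g,g')\ge F(f_{T+1})-F(f)+\langle\bar g,f-f_{T+1}\rangle .$$

Since $\Sigma\ge0$ and $f_1=0$, it follows that $2A(F(f_{T+1})-F(f))\le\|f\|^2$. Finally, $S^n=(T+1)^p$ and $S<3$. $\square$

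## APPENDIX: RESULTS ON CONVEX ANALYSIS AND HILBERT SPACES

Facts (A1)–(A4) are standard; see [18] for background.

**(A1)** Let $F$ be convex with minimizer $f^*$, and suppose $0\preceq\nabla^2F\preceq I$ on a ball centered at $f^*$. Then $f\mapsto f-\nabla F(f)$ is nonexpansive on that ball. Each such step lowers $F$ by at least $\|\nabla F\|^2/2$ and does not increase $\|\nabla F\|$. From initial distance at most $\bar R$, the error after $n$ steps is at most $\bar R^2/(2n)$. Hence the gradient norm after $2n$ steps is at most $\bar R/n$.

**(A2)** If $H\succeq0$ and $-\theta H\preceq W\preceq\theta H$, then $W=H^{1/2}EH^{1/2}$ with $\|E\|\le\theta$. The operator $E$ can be taken to map into the closure of the range of $H$, on which $H^{1/2}$ is injective.

**(A3)** (Kirszbraun.) A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

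**(A4)** Let $H$ be positive and boundedly invertible, and let $F$ be $\alpha$-strongly convex and $\alpha^{-1}$-smooth in $\|\cdot\|_H$. Then $F^*$ is $\alpha$-strongly convex in $\|\cdot\|_{H^{-1}}$, and $\nabla F^*=(\nabla F)^{-1}$. Define

$$D(g,g')=F^*(g)-F^*(g')-\langle\nabla F^*(g'),g-g'\rangle .$$

For $g=\nabla F(f)$ and $g'=\nabla F(f')$,

$$D(g,g')=F(f')-F(f)-\langle g,f'-f\rangle\ge\tfrac\alpha2\|f-f'\|_H^2 .$$

If $\nabla F$ is also $\bar L$-Lipschitz, then $D(g,g')\ge\|g-g'\|^2/(2\bar L)$.

**(A5)** (Pinelis [19].) The mean of $n$ independent centered vectors in a Hilbert space, each of norm at most $b$, has norm greater than $\zeta$ with probability at most $2\exp(-n\zeta^2/(2b^2))$.
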